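# Robustness of the Mann Type Algorithm under Nonsummable Errors in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the errors $e_n$ under which the algorithm $x_{n+1}=\lambda_nx_n+(1-\lambda_n)(Tx_n+e_n)-\lambda_n\mu_nF(x_n)$ converges for all nonexpansive $T$ with a fixed point and all Lipschitz strongly monotone $F$ at once. In finite-dimensional Euclidean spaces, it is shown that absolute summability of the weighted errors can be replaced by a cancellation condition involving only plane rotations. For power-law parameters, and independent identically distributed centered noise with all moments, this gives the exact range of exponents in which almost every realization works for every $T$ and $F$. For constant $\lambda_n\in(0,1)$ and summable $\mu_n$, errors along a fixed vector with Rudin–Shapiro signs and nonincreasing sizes $c_n$ are tolerated if and only if $\sum c_n/\sqrt n<\infty$.

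## 1. Introduction

Let $X$ be a real Banach space and let $T:X\to X$ be a nonexpansive mapping whose fixed point set $\operatorname{Fix}(T)$ is nonempty. Mann's algorithm [1] seeks a fixed point by repeatedly averaging $x_n$ and $Tx_n$; see Reich [2] for its weak convergence. Combettes [3] and Kim and Xu [4] showed that it survives summable errors. Ceng, Liou and Yao [5] added a perturbed mapping $F$ and considered

$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(Tx_n+e_n)-\lambda_n\mu_nF(x_n),\qquad n\ge0,\tag{1.1}$$

where $\lambda_n,\mu_n\in[0,1]$. We abbreviate

$$\alpha_n=1-\lambda_n,\qquad \beta_n=\lambda_n\mu_n,\qquad u_n=\alpha_ne_n.$$

**Theorem 1.1** (see [5, Theorem 3.3]). *Let $X$ be uniformly convex, and let $X$ have Opial's property or $X^*$ the Kadec–Klee property. Let $F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\delta+\lambda\ge1$. If $\sum\alpha_n\lambda_n=\infty$, $\sum\|u_n\|<\infty$ and $\sum\beta_n<\infty$, then (1.1) converges weakly to a point of $\operatorname{Fix}(T)$.*

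The condition on the errors mentions neither $T$ nor $F$, so one error sequence serves all problems. We isolate this property in the Euclidean space $\mathbb R^d$. Given $\{\lambda_n\}$ and $\{\mu_n\}$, call $\{e_n\}$ *admissible* if (1.1) converges to a fixed point of $T$ for every nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Fix}(T)\ne\emptyset$, every Lipschitz strongly monotone $F$, and every $x_0$. This covers the mappings $F$ of Theorem 1.1, by [5, Proposition 2.2].

Errors commonly cancel each other without being summable. This suggests a question.

*Is a typical realization of noise admissible? Is a deterministic sequence that merely resembles noise admissible?*

Stochastic approximation does not answer it. Let $\mu_n=0$, and let the errors be independent and centered with bounded variance. For each $T$ on a Euclidean space, supermartingale arguments give almost sure convergence if $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$; see [6] and the recent work [7]. However, the exceptional null set depends on $T$, and nothing follows for any specified error sequence. Other results, such as [8, Theorem 2.3] and the pathwise method of Kushner and Clark [9], give approach to the set $\operatorname{Fix}(T)$ under boundedness assumptions, which is weaker than convergence to a point. The closest result we know is a criterion of Bravo and Cominetti.

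**Theorem 1.2** (see [10, Section 2.1 and the proof of Theorem 2.5]). *Let $X$ be finite-dimensional, $\mu_n=0$ and $\sum\alpha_n\lambda_n=\infty$, with $0<\alpha_n<1$. Put $\bar e_{-1}=0$ and $\bar e_n=\lambda_n\bar e_{n-1}+\alpha_ne_n$. If $\bar e_n\to0$ and $\sum\alpha_n\|\bar e_{n-1}\|<\infty$, then (1.1) converges to a fixed point of $T$.*

For the noise just described and $\alpha_n=(n+1)^{-a}$, this applies when $2/3<a\le1$. For constant $\lambda_n$, its hypothesis is equivalent to absolute summability.

In this paper we show that, in $\mathbb R^d$, it suffices to test the errors against plane rotations. Let $[n,m)$ denote an interval of integers, and put $\alpha(J)=\sum_{n\in J}\alpha_n$ and $\beta(J)=\sum_{n\in J}\beta_n$. Define the $\mathbb C^d$-valued polynomials

$$S_{n,m}(z)=\sum_{k=n}^{m-1}u_k\prod_{i=n+1}^{k}(\lambda_i+\alpha_iz).\tag{1.2}$$

For $|z|=1$ they arise from the adjoint of Mann's recursion for a rotation. For a finite interval $J$, set

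$$K(J)=\max_{[n,m)\subset J}\ \max_{|z|=1}\left(\frac{\alpha(J)}{\alpha([n,m))}\right)^{1/2}\|S_{n,m}(z)\|,\tag{1.3}$$

where subintervals with $\alpha([n,m))=0$ contribute zero. We prove the following.

1. In $\mathbb R^d$, the condition $\sum\|u_n\|<\infty$ of Theorem 1.1 can be replaced by $\sum_jK(J_j)<\infty$ for *some* partition of the indices into finite intervals $J_j$ (Theorem 3.4). The partition into singletons gives back the old condition. Theorem 3.5 is a companion result for nonsummable $\beta_n$.
2. For identically distributed independent centered noise with all moments, the range $2/3<a\le1$ becomes $1/2<a\le1$, with one null set for all $T$ and $F$. Theorem 4.1 gives the exact range for power-law parameters, and shows that a nonsummable perturbed mapping can enlarge it.
3. For constant $\lambda_n$, explicit nonsummable sequences are admissible. For Rudin–Shapiro signs with nonincreasing sizes and summable $\mu_n$, our condition is also necessary (Theorem 4.2).

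The main step is a linearization of $T$ along a finite orbit, in which the remainder factors through the defect operator of the linear part. It is related in spirit to the approximation of near-isometries by isometries [11]. Its proof uses Minty's correspondence [12] and Lewis's change of basis [13]. Examples 4.5–4.7 show that Theorem 3.4 fails if the rotations, the Euclidean norm or the finite dimension are given up.

We use the following notation:

(i) $I$ is the identity, $A^*$ is the adjoint of a matrix $A$, and $\|A\|$ is its operator norm;

(ii) $C$ is a positive constant that may change from line to line, and $C_d$ is such a constant depending only on $d$;

(iii) $s_n\asymp t_n$ means that $s_n/t_n$ lies between two positive constants for large $n$.

## 2. Preliminaries

A mapping $F$ is $\delta$-strongly monotone, where $\delta>0$, if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$. We will use the identity

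$$\|\lambda_nx+\alpha_nTx\|^2=\|x\|^2-\alpha_n\big(\|x\|^2-\|Tx\|^2\big)-\alpha_n\lambda_n\|x-Tx\|^2.\tag{2.1}$$

We also need two consequences of Sz.-Nagy's unitary dilation theorem. The first is von Neumann's inequality.

**Lemma 2.1** (see [14, Chapter I]). *If $\|A\|\le1$, $f$ is holomorphic near the closed unit disc, and $v$ is a unit vector, then*

$$\|f(A)\|\le\max_{|z|=1}|f(z)|,\qquad \operatorname{Re}\langle f(A)v,v\rangle\le\max_{|z|=1}\operatorname{Re}f(z).$$

The next proof uses the classical Takenaka–Malmquist expansion [15]. For related estimates of functions of matrices, see [16].

**Lemma 2.2.** *Let $A$ and $\Delta$ be $d\times d$ matrices with $A^*A+\Delta^*\Delta\le I$. Then every polynomial $f$ satisfies*

$$\|\Delta f(A)\|\le12^d\|f\|_\circ,\qquad\text{where }\ \|f\|_\circ=\sup_{|z|<1}(1-|z|^2)^{1/2}|f(z)|.$$

*Proof.* Replacing $A$ by $sA$ and letting $s\uparrow1$, we may assume $\|A\|<1$. Let $z_1,\dots,z_d$ be the eigenvalues of $A$, and put $\chi_j(z)=(z-z_j)/(1-\bar z_jz)$. Starting from $f_0=f$, define holomorphic functions $f_j$ by

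$$f_{j-1}(z)=f_{j-1}(z_j)\frac{1-|z_j|^2}{1-\bar z_jz}+\chi_j(z)f_j(z).$$

Since $(1-|z_j|^2)(1-|z|^2)\le|1-\bar z_jz|^2$, we have $\|\chi_jf_j\|_\circ\le2\|f_{j-1}\|_\circ$. Thus $(1-|z|^2)^{1/2}|f_j(z)|\le4\|f_{j-1}\|_\circ$ wherever $|\chi_j(z)|\ge1/2$. On the disc $\{|\chi_j|\le1/2\}$, the ratio $(1-|z|^2)/(1-|z_j|^2)$ lies in $[1/3,3]$. The maximum principle therefore gives $\|f_j\|_\circ\le12\|f_{j-1}\|_\circ$.

By the Cayley–Hamilton theorem, $\prod_j\chi_j(A)=0$. Hence

$$f(A)=\sum_{j=1}^df_{j-1}(z_j)(1-|z_j|^2)(I-\bar z_jA)^{-1}\prod_{i<j}\chi_i(A).$$

Telescoping gives $\sum_{k\ge0}\|\Delta A^kx\|^2\le\|x\|^2$. By the Cauchy–Schwarz inequality, $\|\Delta(I-\bar z_jA)^{-1}\|\le(1-|z_j|^2)^{-1/2}$. Also $\|\chi_i(A)\|\le1$ by Lemma 2.1. Consequently $\|\Delta f(A)\|\le\sum_j\|f_{j-1}\|_\circ\le12^d\|f\|_\circ$. □

**Lemma 2.3.** *Let $[N,m)\subset J$, $\alpha(J)>0$, $K=K(J)$ and $\Lambda=K/\sqrt{\alpha(J)}$. Denote the $i$th coordinate by a superscript $i$. Then*

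(i) *$\|S^i_{n,m}\|_\circ\le4\Lambda$ for $N\le n<m$;*

(ii) *$\operatorname{Re}\sum_{n=N}^{m-1}\big(2u_n^iS^i_{n,m}(z)-(u^i_n)^2\big)\le27K^2$ for $|z|=1$.*

*Proof.* Drop the superscript, fix $|z|\le1$, and put $w_k=\lambda_k+\alpha_kz$ and $S_n=S_{n,m}(z)$, with $S_m=0$. For $n<l\le m$ we have $S_n=S_{n,l}(z)+w_{n+1}\cdots w_lS_l$. By (1.3) and the maximum principle,

$$|S_n|\le\Lambda\sqrt{\alpha([n,l))}+|w_{n+1}\cdots w_l|\,|S_l|.\tag{2.2}$$

(i) Let $\epsilon=1-|z|^2>0$, so that $|w_k|^2\le1-\epsilon\alpha_k$. Choose $n$ maximizing $|S_n|$. If $\alpha([n,m))\le4/\epsilon$, then $|S_n|\le2\Lambda/\sqrt\epsilon$. Otherwise there is a least $l\in(n,m)$ with $\alpha_{n+1}+\dots+\alpha_l\ge2/\epsilon$. For this $l$ we have $\alpha([n,l))\le4/\epsilon$ and $|w_{n+1}\cdots w_l|\le1/2$. So (2.2) gives $|S_n|\le2\Lambda/\sqrt\epsilon+|S_n|/2$, as required.

(ii) The expression to be estimated equals

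$$\sum_{n=N}^{m-1}\big(|S_n|^2-|S_n-u_n|^2\big)=|S_N|^2+\sum_{N<n<m}(1-|w_n|^2)|S_n|^2.\tag{2.3}$$

Put $l_0=N$. Let $l_{j+1}$ be the least $l\in(l_j,m)$ with $\sum_{l_j<k\le l}(1-|w_k|^2)\ge2$; if there is none, put $l_{j+1}=m$ and stop. Set $s_j=\Lambda\sqrt{\alpha([l_j,l_{j+1}))}$, so that $\sum s_j^2\le K^2$.

By (2.2), $|S_{l_j}|\le s_j+|S_{l_{j+1}}|/2$, whence $\sum|S_{l_j}|^2\le4K^2$. For $n\in[l_j,l_{j+1})$ we have $|S_n|\le s_j+|S_{l_{j+1}}|$, and the coefficients of these $|S_n|^2$ in (2.3) add up to at most $3$. Thus (2.3) is at most $3(K+2K)^2$. □

## 3. Robustness of the Mann Type Algorithm with Cancelling Errors

In this section $T:\mathbb R^d\to\mathbb R^d$ is nonexpansive for the Euclidean norm and has a fixed point. We begin with the linearization.

**Lemma 3.1.** *Let $T0=0$. Let finitely many points $x_n$ carry weights $\nu_n>0$ of sum $1$, and let $\varepsilon>0$ satisfy*

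$$\sum\nu_n\big(\|x_n\|^2-\|Tx_n\|^2\big)\le\varepsilon^2,\qquad \Big\|\sum\nu_n(x_n+Tx_n)\Big\|\,\Big\|\sum\nu_n(x_n-Tx_n)\Big\|\le\varepsilon^2.$$

*Then there are real $d\times d$ matrices $M,D$ and vectors $h_n$ such that*

$$Tx_n=Mx_n+Dh_n,\qquad MM^*+DD^*=I,\qquad\sum\nu_n\|h_n\|\le4d\varepsilon.\tag{3.1}$$

*Proof.* Put $\xi_n=(x_n+Tx_n)/2$, $\eta_n=(x_n-Tx_n)/2$, and

$$q_n=\langle\xi_n,\eta_n\rangle,\qquad E_{mn}=\langle\xi_m,\eta_n\rangle+\langle\eta_m,\xi_n\rangle.$$

Nonexpansiveness gives $q_n\ge0$ and $\langle\xi_m-\xi_n,\eta_m-\eta_n\rangle\ge0$, that is, $E_{mn}\le q_m+q_n$. Hence $|E_{mn}|\le2(q_m+q_n)-E_{mn}$, and

$$\sum_{m,n}\nu_m\nu_n|E_{mn}|\le4\sum\nu_nq_n-2\Big\langle\sum\nu_n\xi_n,\sum\nu_n\eta_n\Big\rangle\le2\varepsilon^2.\tag{3.2}$$

Let $V$ be the span of the $\xi_n$, and let $P$ be the orthogonal projection onto $V$. If $V=\{0\}$, take $M=-I$, $D=0$ and $h_n=0$. Otherwise, following [13], minimize

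$$\sum\nu_n\|U\xi_n\|-\log|\det U|$$

over the invertible operators $U$ on $V$. The first term is a norm of $U$, so the sublevel sets are compact and a minimizer $U$ exists. Put

$$\hat\xi_n=U\xi_n,\qquad\hat\eta_n=(U^*)^{-1}P\eta_n,\qquad\phi_n=\hat\xi_n/\|\hat\xi_n\|,$$

with $\phi_n=0$ if $\xi_n=0$. Differentiating along $(I+tZ)U$, for arbitrary $Z$, gives $\sum\nu_n\phi_n\hat\xi_n^{\,*}=I$ on $V$. Taking traces yields $\sum\nu_n\|\hat\xi_n\|\le d$.

Let $B=\sum\nu_n\phi_n\hat\eta_n^{\,*}$. Since $E_{mn}=\langle\hat\xi_m,\hat\eta_n\rangle+\langle\hat\eta_m,\hat\xi_n\rangle$, we have

$$\sum_m\nu_mE_{mn}\phi_m=\hat\eta_n+B\hat\xi_n,\qquad\sum_{m,n}\nu_m\nu_nE_{mn}\phi_m\phi_n^*=B+B^*.$$

By (3.2), both $\sum\nu_n\|\hat\eta_n+B\hat\xi_n\|$ and $\|B+B^*\|$ are at most $2\varepsilon^2$. Define $G_0=\varepsilon^2I+(B^*-B)/2$ and

$$k_n=\hat\eta_n-G_0\hat\xi_n=(\hat\eta_n+B\hat\xi_n)-\tfrac12(B+B^*)\hat\xi_n-\varepsilon^2\hat\xi_n.$$

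Then $\sum\nu_n\|k_n\|\le(2+2d)\varepsilon^2\le4d\varepsilon^2$.

The operator $G=U^*G_0U$ satisfies $G+G^*=2\varepsilon^2U^*U$, so $W=(I+G)^{-1}$ exists on $V$. Extend $U$, $G$ and $W$ by zero on $V^\perp$. From $Px_n=(I+G)\xi_n+U^*k_n$ we obtain

$$Tx_n=2\xi_n-x_n=(2W-I)x_n-2WU^*k_n.$$

Take $M=2W-I$, $D=2\varepsilon WU^*$ and $h_n=-k_n/\varepsilon$. Finally,

$$I-MM^*=2W+2W^*-4WW^*=2W(G+G^*)W^*=DD^*.\qquad\square$$

The following estimate is uniform in $T$, in the parameters $\lambda_n\in[0,1]$, and in the length of the interval.

**Proposition 3.2.** *Let $p\in\operatorname{Fix}(T)$ and $J=[N,N')$. Suppose that*

$$y_n=\lambda_nx_n+\alpha_nTx_n+g_n,\qquad x_{n+1}=y_n+u_n\qquad(n\in J),$$

*where the vectors $g_n$ are arbitrary. Put*

$$\pi_n=\|x_{n+1}-p\|^2-\|y_n-p\|^2,\qquad R_0=\|x_N-p\|+\sum_{n\in J}\|g_n\|+K(J).$$

*Then, for $N\le m\le N'$,*

$$\Big|\sum_{n=N}^{m-1}\pi_n\Big|\le C_dK(J)R_0,\qquad\|x_m-p\|\le C_dR_0.\tag{3.3}$$

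*If all $g_n$ vanish, then*

$$\|x_m-p\|\le\|x_N-p\|+C_dK(J).\tag{3.4}$$

*Proof.* Translate so that $p=0$, and write $K=K(J)$ and $\Theta=\alpha(J)$. If $K=0$, all $u_n$ vanish and the assertions are clear. So assume $K>0$, and hence $\Theta>0$. Let

$$\Pi=\max_{N\le m\le N'}\Big|\sum_{n=N}^{m-1}\pi_n\Big|,\qquad R=R_0+\sqrt\Pi,\qquad Y=\max_{N\le m\le N'}\|x_m\|.$$

First, we linearize $T$ along the orbit. Summing (2.1) gives

$$\|x_m\|^2+\sum_{n=N}^{m-1}\alpha_n\big(\|x_n\|^2-\|Tx_n\|^2\big)\le\|x_N\|^2+\sum_{n\in J}\big(2Y\|g_n\|+\|g_n\|^2\big)+\Pi\le R^2+2YR.\tag{3.5}$$

Hence $Y\le3R$, and the sum on the left is at most $7R^2$. Since $\sum_Ju_n=S_{N,N'}(1)$, we also have

$$\Big\|\sum_{n\in J}\alpha_n(x_n-Tx_n)\Big\|=\Big\|x_N-x_{N'}+\sum_{n\in J}(g_n+u_n)\Big\|\le4R.$$

Lemma 3.1 therefore applies to the indices with $\alpha_n>0$, with $\nu_n=\alpha_n/\Theta$ and $\varepsilon=5R/\sqrt\Theta$. Put $h_n=0$ at the other indices, and let $M_n=\lambda_nI+\alpha_nM$. Then

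$$x_{n+1}=M_nx_n+\alpha_nDh_n+g_n+u_n,\qquad\sum_{n\in J}\alpha_n\|h_n\|\le20dR\sqrt\Theta.\tag{3.6}$$

Second, we solve the adjoint recursion. Fix $m$, and define

$$\varphi_m=0,\qquad\varphi_n=u_n+M_{n+1}^*\varphi_{n+1}\quad(N\le n<m).$$

If $v_1,\dots,v_d$ is the standard basis, then $\varphi_n=\sum_iS^i_{n,m}(M^*)v_i$. Lemma 2.1, Lemma 2.2 with $A=M^*$ and $\Delta=D^*$, and Lemma 2.3(i) give

$$\|\varphi_n\|\le dK,\qquad\|D^*\varphi_n\|\le C_dK/\sqrt\Theta.\tag{3.7}$$

We have $\pi_n=2\langle u_n,x_{n+1}\rangle-\|u_n\|^2$. Substituting $u_n=\varphi_n-M_{n+1}^*\varphi_{n+1}$ in the inner product and using (3.6), we find by telescoping that

$$\sum_{n=N}^{m-1}\pi_n=2\langle\varphi_N,M_Nx_N\rangle+2\sum_{n=N}^{m-1}\big(\alpha_n\langle D^*\varphi_n,h_n\rangle+\langle\varphi_n,g_n\rangle\big)+Q(u),\tag{3.8}$$

where

$$Q(u)=\sum_{n=N}^{m-1}\big(2\langle\varphi_n,u_n\rangle-\|u_n\|^2\big)=\sum_{n=N}^{m-1}\big(\|\varphi_n\|^2-\|M_{n+1}^*\varphi_{n+1}\|^2\big).$$

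By (3.6) and (3.7), the terms of (3.8) other than $Q(u)$ are bounded in absolute value by $C_dKR$.

Third, we estimate $Q$. For fixed $M$ it is a nonnegative quadratic form in the sequence $u$, because $\|M_n\|\le1$. Thus $Q(u)\le d\sum_iQ(u^iv_i)$. Moreover, $Q(u^iv_i)=\langle f_i(M^*)v_i,v_i\rangle$, where $f_i$ is the polynomial whose real part appears in Lemma 2.3(ii). Lemma 2.1 gives $0\le Q(u)\le27d^2K^2$.

Taking the maximum over $m$ in (3.8), we get $\Pi\le C_dK(R_0+\sqrt\Pi)$. Since $K\le R_0$, this implies $\Pi\le C_dKR_0$, and then $Y\le3R\le C_dR_0$. This proves (3.3). If all $g_n$ vanish, (3.5) gives $\|x_m\|^2\le\|x_N\|^2+C_dK(\|x_N\|+K)$, which implies (3.4). □

We return to (1.1), so that $g_n=-\beta_nF(x_n)$. By a *partition* we mean intervals $J_j=[N_j,N_{j+1})$ with $0=N_0<N_1<\cdots$.

**Lemma 3.3.** *Suppose that $\|F(x)\|\le L(1+\|x\|)$ for all $x$, and that $K(J_j)$ and $\beta(J_j)$ are bounded. Let $p\in\operatorname{Fix}(T)$. Then there is $C$ such that, for all $j$ and $N_j\le m\le N_{j+1}$,*

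$$\|x_m-p\|\le C(1+\|x_{N_j}-p\|),\qquad\Big|\sum_{n=N_j}^{m-1}\pi_n\Big|\le CK(J_j)(1+\|x_{N_j}-p\|).$$

*Proof.* Since $K([N_j,m))\le K(J_j)$, Proposition 3.2 on $[N_j,m)$ gives

$$1+\|x_m-p\|\le C(1+\|x_{N_j}-p\|)+C\sum_{n=N_j}^{m-1}\beta_n(1+\|x_n-p\|).$$

The discrete Gronwall inequality yields the first estimate. Hence $\sum_{J_j}\|g_n\|\le C(1+\|x_{N_j}-p\|)$, and (3.3) yields the second. □

We are ready for the main result.

**Theorem 3.4.** *Let $T$ be a nonexpansive self-mapping of the Euclidean space $\mathbb R^d$ with $\operatorname{Fix}(T)\ne\emptyset$, and let $F:\mathbb R^d\to\mathbb R^d$ satisfy $\|F(x)\|\le L(1+\|x\|)$. Assume that*

(i) *$\sum\lambda_n(1-\lambda_n)=\infty$;*

(ii) *$\sum_jK(J_j)<\infty$ for some partition $\{J_j\}$;*

(iii) *$\sum\lambda_n\mu_n<\infty$.*

*Then, for every $x_0$, the sequence (1.1) converges to a fixed point of $T$.*

*Proof.* Fix $p\in\operatorname{Fix}(T)$ and put $s_n=1+\|x_n-p\|^2$. By (2.1),

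$$s_{n+1}\le s_n-\alpha_n\lambda_n\|x_n-Tx_n\|^2+C\beta_ns_n+\pi_n.\tag{3.9}$$

Summing over $J_j$ and using Lemma 3.3, we obtain

$$s_{N_{j+1}}\le\big(1+C\beta(J_j)+CK(J_j)\big)s_{N_j}.$$

Thus $\{s_{N_j}\}$ is bounded. Lemma 3.3 and (ii) now show that $\{x_n\}$ is bounded and that the series $\sum\pi_n$ converges.

By (3.9), the bounded sequence $s_n-\sum_{k<n}(C\beta_ks_k+\pi_k)$ is nonincreasing. It follows that $\lim\|x_n-p\|$ exists and that $\sum\alpha_n\lambda_n\|x_n-Tx_n\|^2<\infty$. By (i), $\liminf\|x_n-Tx_n\|=0$, so a subsequence of $\{x_n\}$ converges to some $q\in\operatorname{Fix}(T)$. Taking $p=q$ shows that $x_n\to q$. □

When (iii) fails, the perturbed mapping selects the limit, as in Yamada's hybrid steepest-descent method [17].

**Theorem 3.5.** *Let $T$ be as in Theorem 3.4, and let $F$ be Lipschitz and $\delta$-strongly monotone. Assume that*

(i) *$\mu_n=o(1-\lambda_n)$;*

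(ii) *for some partition, $\beta(J_j)$ is bounded and $K(J_j)=o(\beta(J_j))$;*

(iii) *$\sum\lambda_n\mu_n=\infty$.*

*Then, for every $x_0$, the sequence (1.1) converges to the unique $p\in\operatorname{Fix}(T)$ such that $\langle F(p),y-p\rangle\ge0$ for all $y\in\operatorname{Fix}(T)$.*

*Proof.* The point $p$ exists and is unique because $\operatorname{Fix}(T)$ is closed and convex and $F$ is Lipschitz and strongly monotone. Translate so that $p=0$, and let $0<\epsilon<1/2$. There is $C_\epsilon$ such that

$$-\langle F(0),x\rangle\le\epsilon+\tfrac\delta4\|x\|^2+C_\epsilon\|x-Tx\|^2\qquad(x\in\mathbb R^d).\tag{3.10}$$

Indeed, points violating this with $C_\epsilon=1,2,\dots$ would form a bounded sequence. Any cluster point $y$ would be a fixed point with $\langle F(0),y\rangle\le-\epsilon$, which is impossible.

Put $r_n=\|x_n-Tx_n\|$. By (2.1) and $\beta_n=\lambda_n\mu_n$,

$$\begin{aligned}\|y_n\|^2&\le\|x_n\|^2-\alpha_n\lambda_nr_n^2-2\beta_n\langle F(x_n),x_n\rangle+2\alpha_n\beta_nr_n\|F(x_n)\|+\beta_n^2\|F(x_n)\|^2\\&\le\|x_n\|^2-\tfrac12\alpha_n\lambda_nr_n^2-2\beta_n\langle F(x_n),x_n\rangle+3\beta_n\mu_n\|F(x_n)\|^2.\end{aligned}$$

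By (i), $\mu_n\to0$, and $4C_\epsilon\mu_n\le\alpha_n$ for large $n$. Strong monotonicity and (3.10) then give, for large $n$,

$$\|x_{n+1}\|^2\le(1-\delta\beta_n)\|x_n\|^2+3\epsilon\beta_n+\pi_n.$$

Let $j$ be large and $N_j\le m\le N_{j+1}$. Put $t_j=\|x_{N_j}\|^2$ and $P_m=\prod_{n=N_j}^{m-1}(1-\delta\beta_n)$. When the last inequality is iterated, the $\pi_n$ acquire monotone weights in $[0,1]$. Summation by parts and Lemma 3.3 yield

$$\|x_m\|^2\le P_mt_j+(1-P_m)\,3\epsilon/\delta+CK(J_j)(1+t_j).\tag{3.11}$$

The numbers $\theta_j=1-P_{N_{j+1}}\ge1-\exp(-\delta\beta(J_j))$ are bounded below by a constant multiple of $\beta(J_j)$. So $\sum\theta_j=\infty$, and $CK(J_j)\le\epsilon\theta_j$ for large $j$. Hence

$$t_{j+1}\le(1-\theta_j/2)t_j+(1+3/\delta)\epsilon\theta_j,$$

which gives $\limsup t_j\le2(1+3/\delta)\epsilon$. As $\epsilon$ is arbitrary, $t_j\to0$. Now (3.11) gives $\limsup\|x_m\|^2\le3\epsilon/\delta$ for every $\epsilon$, and so $x_m\to0$. □

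## 4. The Case Where Errors Are Random or Pseudorandom

We consider two regimes for the perturbed mapping:

(A) $\sum\mu_n<\infty$, in which case we put $\gamma=1$;

(B) $\mu_n\asymp n^{-\gamma}$ for some $\gamma\in(0,1]$.

In both regimes we use the partition

$$N_0=0,\qquad N_1=1,\qquad N_{j+1}=N_j+\lceil N_j^\gamma\rceil\quad(j\ge1).\tag{4.1}$$

Thus $J_j\subset[N_j,2N_j)$ for $j\ge1$. In case (A), $N_j=2^{j-1}$. In case (B), $\beta(J_j)\asymp1$ provided that $\liminf\lambda_n>0$.

**Theorem 4.1.** *Let $\liminf\lambda_n>0$ and $1-\lambda_n\asymp n^{-a}$. Assume either (A) and $0\le a\le1$, or (B) and $0\le a<\gamma$. Let $e_n=(n+1)^{-b}\zeta_n$, where $b\in\mathbb R$ and the $\zeta_n\in\mathbb R^d$ are independent, identically distributed and centered, have moments of all orders, and are not almost surely zero.*

(i) *If $2(a+b)>\gamma$, then almost surely $\{e_n\}$ is admissible.*

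(ii) *If $2(a+b)\le\gamma$, then almost surely the sequence (1.1) with $T=I$ is unbounded for every Lipschitz $F$ and every $x_0$.*

*Proof.* (i) We use the discretization argument of Salem and Zygmund [18]. Let $N\le n<m\le2N$ and $|z|=1$. The products in (1.2) have modulus at most $1$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, for every $q\ge2$,

$$\big(\mathbb E\|S_{n,m}(z)\|^q\big)^{2/q}\le C\sum_{k=n}^{m-1}\alpha_k^2(k+1)^{-2b}\le CN^{-a-2b}\alpha([n,m)),$$

where $C$ depends on $q$. Since $S_{n,m}$ has degree less than $N$, Bernstein's inequality shows that its maximum norm on the circle is at most twice its maximum over the $8N$th roots of unity.

Fix $\epsilon>0$ and take $q\ge2$ with $q\epsilon\ge5$. There are $O(N^3)$ choices of $n$, $m$ and the root. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for all large $N$ and all such $n,m$,

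$$\max_{|z|=1}\|S_{n,m}(z)\|\le2N^{\epsilon-a/2-b}\sqrt{\alpha([n,m))}.$$

As $\alpha(J_j)\le CN_j^{\gamma-a}$, we get $K(J_j)\le CN_j^{\epsilon+\gamma/2-a-b}$ for large $j$. The exponent is negative for small $\epsilon$. Theorem 3.4 applies in case (A), and Theorem 3.5 in case (B). The event used here does not involve $T$, $F$ or $x_0$.

(ii) The sums $Z_j=\sum_{n\in J_j}u_n$ are independent. Some fixed coordinate of $Z_j$ has variance of order $N_j^{\gamma-2a-2b}$, which is bounded below. By Lyapunov's central limit theorem, $\liminf\mathbb P(\|Z_j\|>r)>0$ for every $r$. The second Borel–Cantelli lemma shows that $\{Z_j\}$ is almost surely unbounded. For $T=I$, however,

$$Z_j=x_{N_{j+1}}-x_{N_j}+\sum_{n\in J_j}\beta_nF(x_n),$$

and this is bounded whenever $\{x_n\}$ is. □

Randomness is not needed. Call a real sequence $\{\sigma_n\}$ *flat* if

$$\Big|\sum_{k=n}^{m-1}\sigma_kz^k\Big|\le C\sqrt{m-n}\qquad(n<m,\ |z|=1).$$

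One example is the Rudin–Shapiro sequence [19], in which $\sigma_n$ is $1$ or $-1$ according as the binary expansion of $n$ contains an even or odd number of pairs of adjacent ones. Its sum over a dyadic interval of length $2^k$ has modulus at most $2^{(k+1)/2}$, and every interval is a disjoint union of dyadic intervals with at most two of each length. Another example is $\sigma_n=\cos(\pi\sqrt2\,n^2)$, by the estimate of Hardy and Littlewood [20] for quadratic exponential sums, which is uniform in the linear term.

**Theorem 4.2.** *Let $\lambda_n=\lambda\in(0,1)$ and $e_n=\sigma_nc_nv$, where $\{\sigma_n\}$ is flat, $\{c_n\}$ is nonnegative and nonincreasing, and $0\ne v\in\mathbb R^d$.*

(i) *In case (A), $\{e_n\}$ is admissible if $\sum_{n\ge1}c_n/\sqrt n<\infty$. For the Rudin–Shapiro sequence, this condition is also necessary.*

(ii) *In case (B), $\{e_n\}$ is admissible if $c_n=o(n^{-\gamma/2})$.*

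*Proof.* Here $S_{n,m}(z)=(1-\lambda)\sum_{k=n}^{m-1}\sigma_kc_kw^{k-n}v$, with $w=\lambda+(1-\lambda)z$ in the closed unit disc. The maximum principle and summation by parts give $\|S_{n,m}(z)\|\le Cc_n\sqrt{m-n}$. Thus

$$K(J_j)\le Cc_{N_j}N_j^{\gamma/2}\qquad(j\ge1).$$

Theorem 3.5 gives (ii). Cauchy's condensation test and Theorem 3.4 give the sufficiency in (i).

For the Rudin–Shapiro sequence, Brillhart and Morton [21] proved that $\sum_{k=0}^n\sigma_k\ge\sqrt{3n/5}$. Summation by parts gives

$$\sum_{k=0}^n\sigma_kc_k\ge\sqrt{3/5}\,\sum_{k=1}^n\big(\sqrt k-\sqrt{k-1}\big)c_k.$$

If $\sum c_k/\sqrt k=\infty$, the partial sums of $\sum u_n$ are therefore unbounded. Since $\sum\beta_n<\infty$, the sequence (1.1) with $T=I$ cannot then be bounded. □

In particular, in case (A), Rudin–Shapiro errors of size $n^{-b}$ are admissible exactly when $b>1/2$. Theorems 1.1 and 1.2 require $b>1$.

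**Remark 4.3.** Let $\mathrm m$ be the Möbius function. Davenport [22] proved that $\sum_{k\le N}\mathrm m(k)z^k=O(N/\log^4N)$, uniformly for $|z|=1$. A sum over $r$ consecutive indices in $[N,2N)$ is also at most $r$ in modulus, and hence is $O(\sqrt{rN}/\log^2N)$. For constant $\lambda_n\in(0,1)$ and case (A), the errors $e_n=\mathrm m(n)v/n$, $n\ge1$, therefore satisfy $K(J_j)=O(j^{-2})$ and are admissible.

**Remark 4.4.** Let $\lambda_n=\lambda\in(0,1)$ and assume (A). Then the convergence assertions above also hold for the projected algorithm [5, (4.3)]. There $T$ maps a closed convex set $\Omega\subset\mathbb R^d$ into itself, $x_0\in\Omega$, and the metric projection $P_\Omega$ is applied to the right side of (1.1). The points before projection satisfy

$$\tilde x_{n+1}=\big(\lambda I+(1-\lambda)TP_\Omega\big)P_\Omega\tilde x_n+u_n-\beta_nF(P_\Omega\tilde x_n).$$

A composition of averaged mappings is averaged [23, Chapter 4]. So the first term equals $\lambda'\tilde x_n+(1-\lambda')T'\tilde x_n$, where $T'$ is nonexpansive, $\operatorname{Fix}(T')=\operatorname{Fix}(T)$, and $\lambda'\in(0,1)$ depends only on $\lambda$. The estimates of $K(J_j)$ hold equally for $\lambda'$, so Theorem 3.4 applies to $\{\tilde x_n\}$.

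We close with three examples that delimit Theorem 3.4. In each of them $\lambda_n=1/2$ and $\mu_n=0$.

**Example 4.5** (testing only $z=1$ in (1.3) is not enough). Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $k\ge1$, put

$$\omega_k=4^{-k},\qquad\rho_1=1,\qquad\rho_{k+1}=\omega_k\rho_k/4,\qquad L_k=(k+1)/(\omega_k\rho_k)^2.$$

Stage $k$ consists of the pairs

$$\xi=(y,\ k+l/L_k),\qquad\eta=\big((i\omega_k+\omega_k^2)y,\ -1/L_k\big),\qquad y=\rho_k\exp(-il\omega_k),$$

for $l=1,\dots,L_k$. List all pairs in this order as $(\xi_n,\eta_n)$.

Each pair satisfies $\langle\xi,\eta\rangle\ge0$. Any two pairs satisfy $\langle\xi-\xi',\eta-\eta'\rangle\ge0$. Within stage $k$, this product equals $\omega_k^2|y-y'|^2$. For stages $k<k'$, the real coordinate contributes a nonnegative amount, and the complex coordinate contributes at least $\omega_k^2\rho_k^2-4\omega_k\rho_k\rho_{k'}\ge0$. Thus $T0=0$ and $T(\xi_n+\eta_n)=\xi_n-\eta_n$ define a nonexpansive mapping, which extends to $\mathbb R^3$ by Kirszbraun's theorem.

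The unbounded sequence $x_n=\xi_n+\eta_n$ satisfies (1.1) with $u_n=\xi_{n+1}+\eta_{n+1}-\xi_n$. The real coordinate of $u_n$ vanishes. Inside stage $k$, the $u_n$ form a geometric progression with ratio $\exp(-i\omega_k)$ and modulus at most $2\omega_k^2\rho_k$. Any $r$ consecutive terms have a sum of norm at most

$$C\omega_k^2\rho_k\min\{r,1/\omega_k\}\le C\omega_k^{3/2}\rho_k\sqrt r.$$

So (1.3), restricted to $z=1$, is at most $C\sqrt{(k+1)\omega_k}$ on this interval. The single error between stages $k$ and $k+1$ has norm at most $2\rho_k$, and we make it an interval of its own. Both bounds are summable in $k$.

**Example 4.6** (uniform convexity is not enough). Give $\mathbb R^2$ the $\ell^p$ norm, $1<p\le2$. The mapping $Tx=(\|x\|_p,0)$ is nonexpansive and fixes $0$. Let $x_0=0$, $e_n=(0,\epsilon_n)$ and $x_n=(s_n,t_n)$. Then

$$2(s_{n+1}-s_n)=\|x_n\|_p-s_n,\qquad\epsilon_n=2t_{n+1}-t_n.$$

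Since $s_n\ge0$, we have $|t_n|^p\le p\|x_n\|_p^{p-1}(\|x_n\|_p-s_n)$. Boundedness of $\{x_n\}$ therefore forces $\sum|\epsilon_n|^p<\infty$. For $p<2$, Rudin–Shapiro errors of size $(n+1)^{-1/p}$ show that Theorem 3.4 fails for this norm. For $p=2$, no choice of signs makes errors of size $(n+1)^{-1/2}$ along a fixed vector admissible in the plane.

**Example 4.7** (finite dimension is needed). Let $\{f_k\}$ be the standard basis of $\ell^2(\mathbb Z)$, and let $T$ be the linear isometry with $Tf_k=f_{k+2}$. Take $x_0=0$ and $e_n=(n+1)^{-b}f_n$, with $1/2<b<3/4$. By orthogonality, condition (ii) of Theorem 3.4 holds for the dyadic partition.

For $k\le n$, the vector $((I+T)/2)^{n-k}f_k$ is a probability distribution on $\mathbb Z$ with mean $n$ and variance $n-k$. By Chebyshev's inequality, the coordinates of $x_{n+1}$ within $2\sqrt n$ of $n$ add up to at least a constant multiple of $n^{1-b}$. By the Cauchy–Schwarz inequality, $\|x_{n+1}\|$ is at least a constant multiple of $n^{3/4-b}$, which tends to infinity.
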